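# An elementary proof of strong posterior consistency for mixed-type bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wehrhahn, Barrientos and Jara (2025) introduced a Bernstein polynomial prior for densities on a product of simplices and a hypercube. Their main theorem states that the posterior is $L_1$ consistent at every continuous density, under a tail condition on the polynomial degrees. We give a short, self-contained proof based on the inequalities of Chebyshev and Hoeffding and on elementary properties of the Dirichlet distribution. It needs no Kullback–Leibler estimate, packing bound or general consistency theorem. It also never uses the tail condition, which can therefore be dropped.

## 1 Introduction

One record in a health survey may contain several compositions, such as a time budget and a diet, together with measurements confined to known intervals. A composition with $q+1$ parts is a point of the simplex
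$$S_q=\{s\in[0,1]^q:|s|\le 1\},\qquad |s|=s_1+\cdots+s_q .$$
After the intervals are rescaled, the record lies in
$$\Delta_d=S_{d_1}\times\cdots\times S_{d_M}\times[0,1]^{d_{M+1}},\qquad d=d_1+\cdots+d_{M+1}.$$

Random Bernstein polynomials are natural priors on such spaces. Petrone (1999) introduced them on $[0,1]$, Petrone and Wasserman (2002) proved their consistency, and Barrientos et al. (2015) treated a single simplex. Liu et al. (2025), henceforth LWBJ, defined the Dirichlet multivariate Bernstein polynomial process (DMBPP) on $\Delta_d$. Their main result, Theorem 4.4, is the strong consistency of its posterior.

Their proof has several layers. They approximate distribution functions, differentiate the approximation, and study the convergence of the derivative. They then verify Kullback–Leibler support in two stages, using a comparison lemma of Ghosal et al. (1999a). Finally, they combine a packing bound of Ghosal and van der Vaart (2001) with the general theorem of Ghosal et al. (1999b).

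We replace this chain by three observations about the random density $g$, the true density $g_0$ and the sample size $n$.

1. For each $\theta<1$, there is positive prior probability that $g\ge\theta g_0$ everywhere. This bounds the denominator in Bayes' formula deterministically.
2. Outside an event of prior probability at most $C^m/m!$, nearly all the mass of $g$ lies on $m$ mixture components.
3. If such a mixture is far from $g_0$, the discrepancy shows on one set from a fixed list of $n^{O(m)}$ sets, whatever the degree.

A union bound, with $m$ a small multiple of $n/\log n$, completes the proof. Uniformity in the degree matters even for the theorem as LWBJ state it. Their hypothesis allows all but one of the degrees to have arbitrary tails, a case that their argument does not cover.

Section 2 discusses earlier work. Section 3 states two deterministic lemmas, and Section 4 states the results on the prior and posterior. Section 5 gives two examples, and Section 6 concludes. All proofs are in the supplementary material that follows the references.

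## 2 Bernstein polynomial priors

The strong consistency theorems that we know for these priors all restrict the tail of the degree. Petrone and Wasserman (2002) truncate the degree and bound the entropy of what remains. Walker (2004, Section 6.3) uses a summability criterion instead, which leads to a superexponential tail condition. Binette and Guillotte (2019, Theorem 3.3), building on Xing and Ranneby (2009), treat general compact spaces and ask that the prior mass of each degree decay exponentially in the dimension of the corresponding model. These results do not apply to heavy-tailed degrees.

The closest result without a tail condition is that of Bariletto and Walker (2026, Theorem 2). They allow any full-support bandwidth prior in a univariate Gaussian mixture whose Gaussian centering measure scales with the bandwidth. Their argument shows that the posterior avoids very small bandwidths, and we do not use it.

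Several of our ingredients are classical. The approximation argument is that of Bernstein (1912). Bounding a posterior by a test and a set of small prior mass goes back to Schwartz (1965) and Barron (1988). Neighborhoods with bounded likelihood ratios appear in Ghosal et al. (2000), and comparing densities on the set where one exceeds the other is the device of Yatracos (1985). Truncating a Dirichlet process and counting the retained atoms follows Shen et al. (2013, Proposition 2), who still impose a tail condition on the bandwidth. We bound the truncation error by the urn calculation of Blackwell and MacQueen (1973). The step we have not seen in this literature is the treatment of large degrees by thin slabs in Lemma 3.3.

## 3 Multivariate Bernstein densities

### 3.1 Definition

Since $[0,1]=S_1$, and a beta density is a Dirichlet density on $S_1$, the hypercube needs no separate treatment. Write
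$$\Delta_d=S_{q_1}\times\cdots\times S_{q_L},\qquad L=M+d_{M+1},$$
with $q_l=d_l$ for $l\le M$ and $q_l=1$ otherwise. A point is $x=(x_1,\dots,x_L)$, with $x_l=(x_{l,1},\dots,x_{l,q_l})$. All densities are with respect to Lebesgue measure.

A *degree* is an integer vector $k=(k_1,\dots,k_L)$ with $k_l\ge q_l$. Let $I_k$ be the set of $j=(j_1,\dots,j_L)$ with $j_l\in\{1,2,\dots\}^{q_l}$ and $|j_l|\le k_l$. For $j\in I_k$, the *kernel* $\varphi_{k,j}$ is the product of Dirichlet densities
$$
\varphi_{k,j}(x)=\prod_{l=1}^L \mathrm{dir}\big(x_l\mid j_l,\ k_l+1-|j_l|\big)
\ \propto\ \prod_{l=1}^L\Big\{(1-|x_l|)^{k_l-|j_l|}\prod_{s=1}^{q_l}x_{l,s}^{\,j_{l,s}-1}\Big\}. \tag{1}
$$

**Definition 3.1.** A *Bernstein density* of degree $k$ is a mixture $g=\sum_{j\in I_k}w_j\varphi_{k,j}$, where $w$ is a probability vector. We write $G$ for the corresponding probability measure. We write $R_m$ for the total weight left after the $m$ largest weights are removed, with $R_m=0$ if $I_k$ has at most $m$ elements.

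### 3.2 Properties

The first lemma says that Bernstein densities approximate every continuous density. It is proved in Section S1.1.

**Lemma 3.2.** *Every continuous density on $\Delta_d$ is the uniform limit, as $N\to\infty$, of Bernstein densities of degree $(N+q_1,\dots,N+q_L)$.*

The second lemma supplies the list of sets. Its size does not depend on the degree. The proof is in Section S1.2.

**Lemma 3.3.** *Let $G_0$ have a density $g_0\le b$ on $\Delta_d$, and let $n\ge2$ and $m\ge1$ be integers. There is a family $\mathcal C$ of at most $n^{9dm}$ Borel sets with the following property. For every Bernstein density $g$, of any degree, some $B\in\mathcal C$ satisfies*
$$
G(B)-G_0(B)\ \ge\ \tfrac12\|g-g_0\|_1-R_m-\frac{(2b+1)m}{n}. \tag{2}
$$

## 4 Random Bernstein densities on $\Delta_d$

### 4.1 The prior model

For $j\in I_k$, define the cell
$$A_{k,j}=\big\{x\in\Delta_d:\ \lceil (k_l-q_l+1)\,x_{l,s}\rceil=j_{l,s}\ \text{ for all } l,s\big\}.$$
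These cells partition the points of $\Delta_d$ with positive coordinates, because $\lceil t\rceil<t+1$ forces $|j_l|<k_l+1$. Each cell has positive volume, because its lower corner satisfies $|x_l|=(|j_l|-q_l)/(k_l-q_l+1)<1$ for all $l$.

**Definition 4.1** (LWBJ). Let $k_1,\dots,k_{M+1}$ be independent random degrees, and put $k_l=k_{M+1}$ for $l>M$. Independently, let $F$ be a Dirichlet process with precision $M_0$ and centering measure $F_0$. The DMBPP is the Bernstein density of degree $k$ with weights $w_j=F(A_{k,j})$.

We write $\Pi$ for the law of $(k,w)$, and hence of $g$. Throughout, we make the standing assumptions of LWBJ:

**(A)** Each $k_l$ has full support on $\{q_l,q_l+1,\dots\}$, $M_0>0$, and $F_0$ has a positive density on $\Delta_d$.

By (A) and the definition of the Dirichlet process (Ferguson, 1973), the prior has two properties, and these are all that we use.

- **(P1)** The degree $(N+q_1,\dots,N+q_L)$ has positive probability for every $N\ge1$.
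- **(P2)** Given $k$, the vector $w$ is Dirichlet with positive parameters $\alpha_j=M_0F_0(A_{k,j})$, whose sum is $M_0$.

### 4.2 Properties of the DMBPP prior

#### 4.2.1 Support

Lemma 3.2 gives the support theorem of LWBJ (their Theorem 4.2). The proof is in Section S2.1.

**Theorem 4.2.** *Under (A), $\Pi(\|g-f\|_\infty<\epsilon)>0$ for every continuous density $f$ on $\Delta_d$ and every $\epsilon>0$.*

Although the support is large, a draw from the prior puts most of its weight on few kernels. The following bound is proved in Section S2.2.

**Lemma 4.3.** *Under (A), $\Pi(R_m>\eta)\le (M_0/\eta)^m/m!$ for all $m\ge1$ and $\eta>0$.*

#### 4.2.2 Posterior consistency

Our main result is proved in Section S2.3.

**Theorem 4.4.** *Assume (A). Let $X_1,X_2,\dots$ be i.i.d. from a distribution $G_0$ with continuous density $g_0$ on $\Delta_d$. Then, for every $\epsilon>0$,*
$$\Pi\big(\|g-g_0\|_1\ge\epsilon\mid X_1,\dots,X_n\big)\longrightarrow0\qquad G_0\text{-almost surely},$$
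*and the expectation of the left side decays exponentially in $n$.*

Theorem 4.4 of LWBJ asserts the same almost sure convergence under (A) and an additional hypothesis. They require sequences $k_n^{(l)}\to\infty$, $l=1,\dots,M+1$, and constants $c,r>0$ such that
$$
k_n^{(l)}=o\big(n^{1/\{(M+1)d_l\}}\big),\qquad
\prod_{l=1}^{M+1}\Pi\big(k_l>k_n^{(l)}\big)<ce^{-nr}. \tag{3}
$$
Their theorem is therefore a special case of ours.

### 4.3 Conditional and marginal distributions

Split the factors of $\Delta_d$ into two groups and write $x=(y,z)$. The next statement contains Theorems 4.3 and 4.5 of LWBJ and does not require (3). It is proved in Section S2.4.

**Corollary 4.5.** *In the setting of Theorem 4.4, the posterior is weakly consistent at $G_0$. Moreover, that theorem remains true when $\|g-g_0\|_1$ is replaced by either*
$$\int|g(z)-g_0(z)|\,dz\qquad\text{or}\qquad\iint|g(y\mid z)-g_0(y\mid z)|\,g_0(z)\,dy\,dz .$$

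## 5 Illustrations

Two examples explain where our argument has to depart from that of LWBJ.

### 5.1 Heavy-tailed degrees

Let $M\ge1$, and suppose that $\Pi(k_1>t)\le\exp(-e^t)$ for all large integers $t$. Then (3) holds with $k_n^{(l)}=\lceil\log n\rceil$, whatever the laws of the other degrees. Now take $\Pi(k_2=t)\propto t^{-2}$. For any cutoffs allowed by (3), the probability that *some* degree exceeds its cutoff is at least of order $1/n$.

The proof in Section S2.3 of LWBJ needs this probability to be exponentially small. It identifies it with the product in (3), which is the probability that *every* degree exceeds its cutoff. Theorem 4.4 shows that their conclusion holds nonetheless. It also covers truncated Poisson and negative binomial degrees with no modification of their tails.

### 5.2 The uniform density on a triangle

Our proof of Lemma 3.2 takes weights proportional to point values of the target density. Theorem 3.4 of LWBJ uses the masses of the cells instead, and this choice need not converge uniformly.

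Take the uniform density $f=2$ on $S_2$. On the edge $|x|=1$, only kernels with $|j|=k$ can be nonzero, and by the binomial theorem they sum to $k(k-1)$. Their cells are half squares, each of mass $(k-1)^{-2}$. The mixture therefore equals $k/(k-1)$ on that edge, which tends to $1$ rather than $2$.

## 6 Concluding remarks

Strong consistency of the DMBPP follows from a pointwise lower bound on the likelihood ratio and a union bound over an explicit list of sets. Since only (P1) and (P2) are used, the degrees may be dependent. Taking $L=q_1=1$ shows that the Bernstein–Dirichlet prior on $[0,1]$ needs no tail condition either. As in the theorem of LWBJ, the precision $M_0$ is fixed. We make no claim about a random precision or about other stick-breaking priors.

---

# Supplementary Material

Besides Chebyshev's inequality, we use the following standard facts.

**(H)** If $Z$ is binomial with parameters $(n,p)$ and $\eta>0$, then each of $\Pr(Z/n\ge p+\eta)$ and $\Pr(Z/n\le p-\eta)$ is at most $e^{-2\eta^2n}$ (Hoeffding, 1963).

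**(D)** A Dirichlet vector $w$ with positive parameters $\alpha_j$ of sum $a$ has full support on its simplex. Each coordinate has variance at most $1/\{4(a+1)\}$. For a set $T$ of $m+1$ indices,
$$\mathrm E\prod_{j\in T}w_j=\frac{\prod_{j\in T}\alpha_j}{a(a+1)\cdots(a+m)}.$$

## S1 Proofs of results from Section 3

### S1.1 Proof of Lemma 3.2

Let $f$ be a continuous density with modulus of continuity $\omega$. Given $x\in\Delta_d$, let $Y=(Y_1,\dots,Y_L)$ have independent multinomial blocks. Block $l$ has $N$ trials and probabilities $(x_l,1-|x_l|)$, and its last count is omitted. Then $Y/N\in\Delta_d$ and $\mathrm E\|Y/N-x\|_2^2\le d/(4N)$.

Put $f_N(x)=\mathrm E f(Y/N)$. By Chebyshev's inequality, for every $t>0$,
$$\|f_N-f\|_\infty\le\omega(t)+\frac{d\,\|f\|_\infty}{2Nt^2}.$$
Hence $f_N\to f$ uniformly, and $\int f_N\to1$.

Let $k=(N+q_1,\dots,N+q_L)$. By (1), for each possible value $y$ of $Y$, the function $x\mapsto\Pr(Y=y)$ is a positive multiple of $\varphi_{k,y+\mathbf 1}$, where $\mathbf 1$ is the vector of ones. Since $f\ge0$, the function $f_N/\int f_N$ is a Bernstein density of degree $k$ for large $N$, and it converges uniformly to $f$. ∎

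### S1.2 Proof of Lemma 3.3

We attach a set $B$ to each $g$, and let $\mathcal C$ consist of all sets so obtained. Let $J\subseteq I_k$ index the $m$ largest weights, or all the weights if there are fewer than $m$.

*Case 1: $k_l\le n^3$ for all $l$.* Round the leading weights down, and put
$$h=\sum_{j\in J}\frac{\lfloor nw_j\rfloor}{n}\,\varphi_{k,j},\qquad B=\{h>g_0\}.$$
Then $h\le g$ and $\int(g-h)\le R_m+m/n$. Therefore
$$G(B)-G_0(B)\ \ge\ \int(h-g_0)^+\ \ge\ \int(g-g_0)^+-\int(g-h).$$
Since $\int(g-g_0)^+=\frac12\|g-g_0\|_1$, this gives (2).

This case involves at most $n^{3d}$ degrees, each with at most $n^{3d}$ kernels. Allowing zero terms, $h$ is a sum of $m$ such kernels with coefficients in $\{0,1/n,\dots,1\}$. So at most $\{(n+1)n^{6d}\}^m\le n^{8dm}$ sets arise.

*Case 2: $k_l>n^3$ for some $l$.* Fix such an $l$. By (D), the coordinate $x_{l,1}$ has variance at most $1/(4n^3)$ under each $\varphi_{k,j}$. Choose $t_j\in\{0,1/n,\dots,1\}$ within $1/(2n)$ of its mean. By Chebyshev's inequality, $\varphi_{k,j}$ gives mass at least $1-1/n$ to the slab
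$$\{x\in\Delta_d:\ |x_{l,1}-t_j|\le1/n\}.$$
This slab has volume at most $2/n$, since $\Delta_d\subseteq[0,1]^d$. Let $B$ be the union of these slabs over $j\in J$. Then
$$G(B)\ge(1-R_m)(1-1/n)\ge1-R_m-1/n,\qquad G_0(B)\le 2bm/n.$$
Since $\frac12\|g-g_0\|_1\le1$, this gives (2). At most $d(n+1)^m\le n^{8dm}$ sets arise in this case.

Altogether, $\mathcal C$ has at most $2n^{8dm}\le n^{9dm}$ members. ∎

## S2 Proofs of results from Section 4

### S2.1 Proof of Theorem 4.2

By Lemma 3.2, there is a degree $k=(N+q_1,\dots,N+q_L)$ for which the set of probability vectors $w$ with $\|\sum_jw_j\varphi_{k,j}-f\|_\infty<\epsilon$ is nonempty. This set is relatively open, because the kernels are bounded. It has positive conditional probability given $k$ by (P2) and (D), and $k$ has positive probability by (P1). ∎

### S2.2 Proof of Lemma 4.3

Condition on $k$. Given $w$, draw $m+1$ indices independently from $w$, and let $D$ be the event that they are all distinct. If $R_m>\eta$, then each draw after the first differs from all its predecessors with conditional probability greater than $\eta$. On the other hand, $\Pr(D\mid k)$ is the sum of the moments in (D) over all ordered tuples of $m+1$ distinct indices. Hence
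$$\eta^m\,\Pi(R_m>\eta\mid k)\ \le\ \Pr(D\mid k)\ \le\ \frac{\big(\sum_j\alpha_j\big)^{m+1}}{M_0(M_0+1)\cdots(M_0+m)}\ \le\ \frac{M_0^m}{m!}.$$
Averaging over $k$ gives the lemma. ∎

### S2.3 Proof of Theorem 4.4

Let $b=\|g_0\|_\infty$ and $U=\{\|g-g_0\|_1\ge\epsilon\}$, and set
$$\eta=\frac{\epsilon}{8},\qquad\delta=\frac{\eta^2}{9d},\qquad m=\Big\lfloor\frac{\delta n}{\log n}\Big\rfloor .$$
The likelihood ratio $\Lambda_n(g)=\prod_{i\le n}g(X_i)/g_0(X_i)$ is defined almost surely, and Bayes' formula reads
$$\Pi(U\mid X_1,\dots,X_n)=\frac{\int_U\Lambda_n\,d\Pi}{\int\Lambda_n\,d\Pi}.$$

*The denominator.* Let $\theta=e^{-\delta/4}$ and $u=1/\mathrm{vol}(\Delta_d)$. Any $g$ within uniform distance $(1-\theta)u$ of the continuous density $\theta g_0+(1-\theta)u$ satisfies $g\ge\theta g_0$. By Theorem 4.2, $p=\Pi(g\ge\theta g_0)$ is positive. Thus, for every $n$,
$$\int\Lambda_n\,d\Pi\ \ge\ p\,e^{-\delta n/4}. \tag{4}$$

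*The numerator.* We have $m=o(n)$ and $\log m!\sim m\log m\sim\delta n$. Hence, for all large $n$, we have $m\ge1$, $(2b+1)m/n\le\eta$ and, by Lemma 4.3,
$$\Pi(R_m>\eta)\le e^{-\delta n/2}.$$
The family $\mathcal C$ of Lemma 3.3 has at most $n^{9dm}\le e^{\eta^2n}$ members. Let $P_n$ be the empirical distribution of the sample, and define
$$E_n=\{P_n(B)\le G_0(B)+\eta\ \text{ for all }B\in\mathcal C\}.$$
By (H) and a union bound,
$$G_0^n(E_n^c)\le e^{\eta^2n}e^{-2\eta^2n}=e^{-\eta^2n}. \tag{5}$$

If $g\in U$ and $R_m\le\eta$, then (2) provides $B\in\mathcal C$ with $G(B)-G_0(B)\ge4\eta-\eta-\eta=2\eta$. On $E_n$ we then have $P_n(B)\le G(B)-\eta$, so $G^n(E_n)\le e^{-2\eta^2n}$ by (H). Write $\mathrm E_0$ for expectation under $G_0$. By Fubini's theorem,
$$
\mathrm E_0\Big[1_{E_n}\int_U\Lambda_n\,d\Pi\Big]\le\int_UG^n(E_n)\,d\Pi\le e^{-2\eta^2n}+\Pi(R_m>\eta)\le2e^{-\delta n/2}. \tag{6}
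$$

*Conclusion.* By (4), (5) and (6), for all large $n$,
$$\mathrm E_0\,\Pi(U\mid X_1,\dots,X_n)\ \le\ e^{-\eta^2n}+\frac2p\,e^{-\delta n/4}.$$
The right side is summable. Hence $\sum_n\Pi(U\mid X_1,\dots,X_n)$ is finite almost surely, and its terms tend to zero. ∎

### S2.4 Proof of Corollary 4.5

For bounded $\psi$ we have $|\int\psi\,(g-g_0)|\le\|\psi\|_\infty\|g-g_0\|_1$, so Theorem 4.4 gives weak consistency.

The remaining two bounds are the ones used by LWBJ. Integrating out $y$ shows that the marginal distance is at most $\|g-g_0\|_1$. For the conditional distance, write
$$g_0(z)\{g(y\mid z)-g_0(y\mid z)\}=g(y\mid z)\{g_0(z)-g(z)\}+\{g(y,z)-g_0(y,z)\}.$$
Taking absolute values and integrating bounds it by $2\|g-g_0\|_1$. Both claims now follow from Theorem 4.4. ∎
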